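\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPb}{\mathcal{P}_{\mathrm b}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CD}{\mathsf{CD}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Majorization flow as a universal entropic gradient flow\\
on spaces with a local curvature bound}
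\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a majorization flow for bounded, compactly supported probability
densities, with respect to the $\infty$-Wasserstein distance. The construction
needs a local curvature condition, which holds on every complete Riemannian
manifold and on compact non-branching $\CD(K,N)$ spaces. The flow is the limit
of repeatedly passing to the most disordered density in a small ball. We prove
that it is a gradient flow of all the entropies $-\int\Phi(u)$, with $\Phi$
convex and $C^2$ on $(0,\infty)$, at once. Among curves whose total variation
is integrable in time, any one such entropy with $\Phi''>0$ determines it. This
makes precise, in continuous space, an analogy raised by Hanson and Datta. In
$\R^n$, the flow also satisfies a comparison principle in majorization order,
and R\'enyi entropy powers of positive order $\alpha\ge1-1/n$ are concave along it.
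\end{abstract}

\section{Introduction}

Different entropies generally disagree about which of two probability
distributions is more disordered, and majorization is the order on which they
agree. The disagreement is also visible in dynamics. If one asks for the
evolution which raises an entropy as quickly as possible in the $2$-Wasserstein
distance, the answer is the heat equation for the Shannon entropy \cite{JKO98},
and a different nonlinear diffusion for each Tsallis entropy \cite{Ott01}.

Probability vectors with the total variation distance behave differently. There,
every ball has a least element in majorization order \cite{HY10,HD18,HOS18}; see
\cite{MBHB20} for other norms and \cite{Gou26} for recent applications. Hanson
and Datta \cite{HD19} followed this element as the radius grows. They called the
resulting semigroup the \emph{majorization flow}, and obtained continuity bounds
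for many entropies from a single integral formula along it. They also observed
that it resembles the gradient flows of optimal transport, and listed three
obstacles to making this precise. A gradient flow optimizes one number, whereas
majorization involves a family of inequalities. The theory of gradient flows is
mostly set in continuous space. Finally, that theory uses Wasserstein distances
of exponent $p>1$, whereas total variation has exponent $1$.

In this article we show that, in continuous space, the two notions meet at the
exponent $p=\infty$. Under a local curvature condition, we construct a semigroup
$(S_t)_{t\ge0}$ on bounded, compactly supported densities which moves mass at
speed at most one, and along which
\[
\int (u-\lambda)_+-\int (S_Tu-\lambda)_+=\lambda\int_0^T\Per(\{S_tu>\lambda\})\,dt
\qquad\text{for almost every }\lambda>0 .
\]
The integrals on the left define the majorization order, and $\Per$ denotes
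perimeter. Along any other sufficiently regular curve of speed at most one, the
corresponding identity becomes the inequality ``$\le$''. Thus all the
inequalities of majorization are optimized together, and the flow is a gradient
flow of every integral entropy. Conversely, optimizing one strictly concave
entropy already forces a curve to be the flow. Our results concern classical
densities; we do not treat quantum states.

\paragraph{Overview and summary of contributions}
\begin{itemize}
\item In Section~\ref{sec:flow} we state the main results.
Theorem~\ref{thm:min} provides the majorization minimizer of a $W_\infty$-ball.
Theorem~\ref{thm:flow} shows, under the curvature condition, that iterating it
converges to a semigroup, with a rate for data of finite variation.
Theorem~\ref{thm:grad} identifies this semigroup as the common gradient flow of
the entropies, and gives uniqueness and stability among regular curves.
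\item In Section~\ref{sec:min} we prove Theorem~\ref{thm:min} by an exchange argument.
\item In Section~\ref{sec:gen} we compute the rate at which majorization can
decrease, and prove Theorems~\ref{thm:flow} and~\ref{thm:grad}.
\item In Section~\ref{sec:euclid} we derive entropic inequalities in $\R^n$.
\item In Appendix~\ref{app:curv} we verify the curvature condition. In
Appendix~\ref{app:examples} we show that $W_p$-balls with $p<\infty$ need not
have a minimizer, that the minimizers do not themselves form a semigroup, and
that the curvature condition cannot simply be dropped.
\end{itemize}

\section{Notation and definitions}\label{sec:notation}

Throughout, $(X,\sd)$ is a metric space whose closed balls are compact, and $\m$
is a Borel measure which is finite on bounded sets and positive on non-empty
open sets. Integrals and $L^p$ norms refer to $\m$ unless indicated otherwise,
and $B(x,r)$ is an open ball. We write $\cP$ for the compactly supported
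probability densities and $\cPb$ for the bounded ones, and identify $u\in\cP$
with the measure $u\m$. A family of densities is \emph{tame} if it is uniformly
bounded and supported in one compact set. On a tame family, $L^1$ and $L^2$
convergence agree, and weak convergence of measures is weak convergence in $L^2$.

For compactly supported probability measures, $W_\infty(\mu,\nu)$ is the least
$\tau$ such that some coupling of $\mu$ and $\nu$ is concentrated on
$\{\sd(x,y)\le\tau\}$. It is a metric, it equals $\lim_{p\to\infty}W_p$, and it
is lower semicontinuous under weak convergence. We set
\[
\cB_\tau(\mu):=\{v\in\cP: W_\infty(\mu,v)\le\tau\}.
\]
Averaging couplings shows that the set of pairs $(\mu,\nu)$ with
$W_\infty(\mu,\nu)\le\tau$ is convex.

\paragraph{Majorization and entropies}
For $\lambda>0$ let $L_\lambda(u):=\int(u-\lambda)_+$. We say that $u$
\emph{majorizes} $v$, written $v\prec u$, if $L_\lambda(v)\le L_\lambda(u)$ for
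all $\lambda>0$. This implies $\|v\|_p\le\|u\|_p$ for $1\le p\le\infty$.

Let $\varphi\ge0$ be a Borel function on $(0,\infty)$ which is integrable on
bounded intervals. The \emph{entropy with weight $\varphi$} is
\[
H(u):=-\int\Phi(u),\qquad
\Phi(a):=\int_0^\infty\big((a-\lambda)_+-a\one_{\lambda\le1}\big)\frac{\varphi(\lambda)}{\lambda}\,d\lambda .
\]
Up to an additive constant, this covers $-\int\Phi(u)$ for every convex
$\Phi\in C[0,\infty)\cap C^2(0,\infty)$ with $\Phi(0)=0$, by taking
$\varphi(\lambda)=\lambda\Phi''(\lambda)$. The Shannon entropy
$h(u)=-\int u\ln u$ has weight $1$. The $\alpha$-Tsallis entropy has weight
$\alpha\lambda^{\alpha-1}$, and the R\'enyi entropy
$h_\alpha(u)=\frac1{1-\alpha}\ln\int u^\alpha$ is an increasing function of it;
we put $h_1=h$. By Fubini's theorem, for $u\in\cPb$ and $v\in\cP$,
\begin{equation}\label{eq:layer}
H(v)-H(u)=\int_0^\infty\frac{L_\lambda(u)-L_\lambda(v)}{\lambda}\,\varphi(\lambda)\,d\lambda ,
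\end{equation}
where the value $-\infty$ is allowed. In particular $v\prec u$ implies
$H(v)\ge H(u)$. On tame families every entropy is $L^1$-continuous and, being
concave, weakly upper semicontinuous. Pinsker's inequality, applied to $u$ and
to $v$ relative to their average, gives
\begin{equation}\label{eq:JS}
h\Big(\frac{u+v}2\Big)-\frac{h(u)+h(v)}2\ge\frac18\|u-v\|_1^2,\qquad u,v\in\cPb .
\end{equation}

\paragraph{Variation and perimeter}
Let $\lip f(x):=\limsup_{y\to x}|f(y)-f(x)|/\sd(x,y)$, with value $0$ at isolated
points. Following \cite{Mir03,AD14}, the \emph{variation} of $f\in L^1$ is
\[
\Var(f):=\inf\Big\{\liminf_j\int\lip f_j\ :\ f_j\text{ Lipschitz with compact support},\ f_j\to f\text{ in }L^1\Big\},
\]
and $\Per(A):=\Var(\one_A)$. On a Riemannian manifold these are the usual total
variation $\int|\nabla f|$ and perimeter. The functional $\Var$ is convex,
positively homogeneous and lower semicontinuous on $L^1$. For $u\in\cPb$ and an
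entropy $H$ with weight $\varphi$, we define
\[
p_u(\lambda):=\Per(\{u>\lambda\}),\qquad
\Gamma_H(u):=\int_0^\infty p_u(\lambda)\varphi(\lambda)\,d\lambda .
\]
Jensen's inequality, applied to $u=\int\one_{\{u>\lambda\}}d\lambda$, gives
$\Var(u)\le\int p_u\,d\lambda$. The coarea formula says that equality holds. We
recover it in Proposition~\ref{prop:slope}, so that $\Gamma_h=\Var$.

\paragraph{The curvature condition}
We will use the following assumption on the space.
\begin{itemize}
\item[(C)] For each compact $Y\subset X$ there is $\kappa\ge0$ with the following
property. If $u,v\in\cPb$ are supported in $Y$, $W=W_\infty(u,v)$ and
$\theta\in(0,1)$, then some $w\in\cB_{\theta W}(u)$ satisfies
\[
h(w)\ge(1-\theta)h(u)+\theta h(v)-\tfrac\kappa2\theta(1-\theta)W^2 .
\]
\end{itemize}

\begin{proposition}\label{prop:curv}
Condition (C) holds on compact non-branching $\CD(K,N)$ spaces with $1<N<\infty$,
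and on complete connected Riemannian manifolds with $\m=e^{-V}\mathrm{vol}$ and
$V$ smooth. On $\R^n$ with Lebesgue measure it holds with $\kappa=0$.
\end{proposition}

This is proven in Appendix~\ref{app:curv}. Each argument below involves only
densities supported in one compact set, which depends on the initial support and
on an upper bound for the times and radii considered. The letter $\kappa$ always
denotes the constant of that set.

\section{Majorization flow in Wasserstein space}\label{sec:flow}

We begin with the minimizer, which needs no curvature assumption.

\begin{theorem}\label{thm:min}
Let $\mu$ be a compactly supported probability measure and $\tau>0$. There is a
unique $\M_\tau\mu\in\cB_\tau(\mu)$ such that $\M_\tau\mu\prec w$ for all
$w\in\cB_\tau(\mu)$. It is bounded, and
$\|\M_\tau u-\M_\tau u'\|_1\le\|u-u'\|_1$ for all $u,u'\in\cP$.
\end{theorem}

This result is proven in Section~\ref{sec:min}. Existence belongs to a known
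circle of ideas: $W_\infty$-balls are described by $2$-alternating capacities
\cite{PJ21}, and such sets have least favourable elements \cite{HS73,Fuj80}. For
$L^1$ contraction of related transport problems, see \cite{JKT20}. We give a
direct proof because we need the structure of the level sets.

\paragraph{The majorization flow}
In contrast to the setting of \cite{HD19}, the maps $\M_\tau$ do not form a
semigroup, even in the plane (Appendix~\ref{app:examples}). We therefore take
many small steps.

\begin{theorem}\label{thm:flow}
Assume (C). For $u\in\cPb$ and $t>0$, the limit
\[
S_tu:=\lim_{k\to\infty}(\M_{t/k})^ku
\]
exists in $L^1$. With $S_0=\mathrm{id}$, the maps $S_t$ form a semigroup of
$L^1$-contractions on $\cPb$, and $t\mapsto S_tu$ is continuous in $L^1$.
Moreover $S_tu\in\cB_t(u)$, $S_tu\prec u$, $\Var(S_tu)<\infty$ for $t>0$, and
\begin{equation}\label{eq:rate}
\big\|(\M_{t/k})^ku-S_tu\big\|_1^2\le\frac{8t}{k}\big(\Var(u)+\kappa t\big).
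\end{equation}
\end{theorem}

We call $(S_t)_{t\ge0}$ the \emph{majorization flow} of $(X,\sd,\m)$. No entropy
enters its definition.

\paragraph{The majorization flow as a gradient flow}
A \emph{regular curve} is a tame family $(z_t)_{0\le t\le T}$ such that
\[
W_\infty(z_s,z_t)\le|t-s|\qquad\text{and}\qquad\int_0^T\Var(z_t)\,dt<\infty .
\]
The largest possible increase of an entropy within distance $\tau$ of $u\in\cPb$ is
\[
\Delta^H_\tau(u):=\max_{v\in\cB_\tau(u)}H(v)-H(u)=H(\M_\tau u)-H(u).
\]

\begin{theorem}\label{thm:grad}
Assume (C), and let $H$ be an entropy with weight $\varphi$.
\begin{enumerate}[(a)]
\item Every regular curve satisfies
\begin{equation}\label{eq:speed}
H(z_T)-H(z_0)\le\int_0^T\Gamma_H(z_t)\,dt .
\end{equation}
For the Shannon entropy, more precisely,
\begin{equation}\label{eq:stab}
h(z_T)-h(z_0)+\tfrac14\|z_T-S_Tz_0\|_1^2\le\int_0^T\Var(z_t)\,dt .
\end{equation}
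\item For every $u\in\cPb$ and $T>0$, the curve $(S_tu)_{0\le t\le T}$ is regular, and
\begin{equation}\label{eq:integral}
H(S_Tu)=H(u)+\int_0^T\Gamma_H(S_tu)\,dt .
\end{equation}
\item If $\varphi>0$ almost everywhere and a regular curve attains equality in
\eqref{eq:speed}, then $z_t=S_tz_0$ for all $t\in[0,T]$.
\item If $\varphi$ is bounded on bounded intervals, $u\in\cPb$ and $\Var(u)<\infty$, then
\[
\lim_{t\downarrow0}\frac{H(S_tu)-H(u)}t=\lim_{t\downarrow0}\frac{\Delta^H_t(u)}t=\Gamma_H(u).
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:flow} and~\ref{thm:grad} are proven in Section~\ref{sec:gen}.

\begin{remark}
Part (a) says that $\Gamma_H$ is an upper gradient for $H$ along regular curves,
and (d) identifies it with the metric slope. A curve of speed at most one which
attains \eqref{eq:speed} is an $\infty$-curve of maximal slope
\cite{RMS08,WRB24}, and this is what we mean by a gradient flow. By (b), one
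curve is a gradient flow of every entropy. By (c), the Shannon entropy and each
Tsallis entropy have no other regular gradient flow.
\end{remark}

\paragraph{Continuity bounds from the flow}
Equation~\eqref{eq:integral} is the counterpart of the integral formula in
\cite[Theorem 3.1]{HD19}. Part (d) shows that $\Gamma_H(u)$ is the optimal
constant in the local bound $H(v)-H(u)\le\Gamma_H(u)\tau+o(\tau)$, for
$v\in\cB_\tau(u)$. By the coarea formula, the $\alpha$-Tsallis entropy has
$\Gamma_H(u)=\Var(u^\alpha)$. For $\alpha\ge1$ and $\Var(u)<\infty$, the optimal
constant for the R\'enyi entropy is therefore
\begin{equation}\label{eq:escort}
\lim_{\tau\downarrow0}\frac{h_\alpha(\M_\tau u)-h_\alpha(u)}\tau=\frac{\Var(u^\alpha)}{\int u^\alpha}.
\end{equation}

\paragraph{Comparison to other flows}
\begin{itemize}
\item Existence of $\infty$-curves of maximal slope, and convergence of
minimizing movements along subsequences, are known in abstract metric spaces
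under compactness and upper gradient assumptions \cite{RMS08,WRB24}. In
$W_\infty$, the work \cite{WRB24} treats potential energies. For entropies we
compute the slope, show that the curve does not depend on the entropy, and obtain
uniqueness and strong convergence with a rate.
\item For smooth positive densities in $\R^n$, equality in \eqref{eq:speed}
formally forces the velocity $-\nabla u/|\nabla u|$, that is,
$\partial_tu=\operatorname{div}(u\nabla u/|\nabla u|)$. This is a limiting case
of Brenier's relativistic heat equation \cite{Bre03}, and it has a theory of
entropy solutions in Euclidean space \cite{ACMM07}. Transport schemes with
relativistic costs are studied in \cite{MP09,CS24}. We do not use that theory,
and we do not prove here that the two notions of solution agree.
\item Gigli \cite{Gig10} proved uniqueness for the $W_2$ gradient flow of the
Shannon entropy by averaging two solutions. Our proofs of \eqref{eq:rate} and
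\eqref{eq:stab} are quantitative versions of his idea. The inequalities
\eqref{eq:sandwich} below are $W_\infty$ forms of the HWI inequality \cite{OV00}
and of the slope estimates in \cite{AGS08}. Variation has been related to
$W_\infty$ in \cite{AD14}, and to Minkowski content in \cite{ADG17}.
\end{itemize}

\section{The majorization minimizer and proof of Theorem~\ref{thm:min}}\label{sec:min}

Call a Markov kernel $q$ on $X$ a \emph{$\tau$-kernel} if each $q_x$ is
concentrated on $\{y:\sd(x,y)\le\tau\}$. By disintegration,
$W_\infty(\mu,\nu)\le\tau$ if and only if $\nu=\mu q$ for some $\tau$-kernel $q$.
An example is the uniform kernel $q^0_x=\m|_{B(x,\tau)}/\m(B(x,\tau))$. The
function $x\mapsto\m(B(x,\tau))$ is positive and lower semicontinuous, hence
bounded away from zero on $\supp\mu$. So $\mu q^0$ has a bounded density.

Thus $\cB_\tau(\mu)\cap L^2$ is non-empty. It is also convex and closed in $L^2$,
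so it has a unique element $v$ of least $L^2$ norm. Write $v=\mu q$ with $q$ a
$\tau$-kernel. The next lemma says that $q$ only sends mass to the lowest
available values of $v$.

\begin{lemma}\label{lem:exchange}
Let $0\le\mu'\le\mu$, and let $q'$ be a $\tau$-kernel with $\mu'q'\ll\m$. Then
$v(y)\le v(y')$ for almost every $(x,y,y')$ with respect to
$\mu'(dx)\,q_x(dy)\,q'_x(dy')$.
\end{lemma}

\begin{proof}
Let $w$ be the density of $\mu'q'$. If the claim fails, there are $\lambda\ge0$
and $R<\infty$ such that the sets $A=\{v>\lambda\}$ and
$G=\{v\le\lambda,\ w\le R\}$ satisfy $c:=\int q_x(A)\,q'_x(G)\,\mu'(dx)>0$. The measures
\[
a:=\int q'_x(G)\,q_x|_A\;\mu'(dx),\qquad b:=\int q_x(A)\,q'_x|_G\;\mu'(dx)
\]
have mass $c$, and their densities satisfy $a\le v\one_A$ and $b\le R\one_G$. For
$0<\eps\le1$, the measure
\[
\mu(dx)\,q_x(dy)+\eps\,\mu'(dx)\big(q_x(A)\,q'_x|_G-q'_x(G)\,q_x|_A\big)(dy)
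\]
is non-negative, is concentrated on $\{\sd\le\tau\}$, and has marginals $\mu$ and
$v+\eps(b-a)$. Hence $v+\eps(b-a)\in\cB_\tau(\mu)\cap L^2$. But
$\int vb\le\lambda c<\int va$, so this density has smaller norm than $v$ for
small $\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Let $w=\mu q'\in\cB_\tau(\mu)$ and $A=\{v>\lambda\}$. Lemma~\ref{lem:exchange}
with $\mu'=\mu$ gives $\int_Aw\ge\int_Av$. Therefore
\[
L_\lambda(w)\ge\int_A(w-\lambda)\ge\int_A(v-\lambda)=L_\lambda(v),
\]
so $v\prec w$. Taking $w=\mu q^0$ shows that $v$ is bounded. Any majorization
minimizer has least $L^2$ norm, and so equals $v$.

For the contraction, write $v=\M_\tau u=uq$ and $v'=\M_\tau u'=u'q'$, and let
$\mu'=\min(u,u')\m$. Applying Lemma~\ref{lem:exchange} to both minimizers gives
$v(y)\le v(y')$ and $v'(y')\le v'(y)$ almost everywhere. So if $y$ lies in
$A=\{v>v'\}$, then so does $y'$. Hence $\int q_x(A)\,d\mu'\le\int q'_x(A)\,d\mu'$, and
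\[
\int(v-v')_+=\int q_x(A)\,u-\int q'_x(A)\,u'\le\int\big(u-\min(u,u')\big)=\int(u-u')_+ .
\]
All four densities have mass one, so $\|v-v'\|_1\le\|u-u'\|_1$.
\end{proof}

We also record the structure of the level sets. Write
$E^\tau:=\bigcup_{x\in E}B(x,\tau)$.

\begin{lemma}\label{lem:level}
Let $u\in\cPb$, $v=\M_\tau u$, $\lambda>0$ and $A=\{v>\lambda\}$. There is a
compact set $E$ such that $E^\tau\subset A$ up to a null set, and
$\int_Av\le\int_Eu$.
\end{lemma}

\begin{proof}
Let $E:=\{x:\m(B(x,\tau)\setminus A)=0\}$. This set is closed by lower
semicontinuity, and bounded since $v$ has compact support. Countably many of the
balls $B(x,\tau)$ with $x\in E$ cover $E^\tau$, so $E^\tau\setminus A$ is null.
Lemma~\ref{lem:exchange} with $q'=q^0$ shows that, for $u$-almost every $x$,
$q_x(A)>0$ implies $x\in E$. Hence $\int_Av=\int q_x(A)\,u\le\int_Eu$.
\end{proof}

\section{Generator of the flow and proofs of Theorems~\ref{thm:flow} and~\ref{thm:grad}}\label{sec:gen}

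For $u\in\cPb$ we have $\M_\tau u\prec u$, and we define
\[
\delta_\tau(u,\lambda):=\frac{L_\lambda(u)-L_\lambda(\M_\tau u)}\lambda\ge0 .
\]
This vanishes for $\lambda\ge\|u\|_\infty$. By \eqref{eq:layer},
$\Delta_\tau^H(u)=\int\delta_\tau(u,\lambda)\varphi(\lambda)\,d\lambda$. We
abbreviate $\Delta_\tau:=\Delta^h_\tau$.

\paragraph{The rate of decrease in majorization order}
We will bound each level from below, and the Shannon entropy, which is the
integral over all levels, from above. The two bounds match, and this determines
the levels individually. The first lemma does not use (C).

\begin{lemma}\label{lem:bounds}
Let $u\in\cPb$.
\begin{enumerate}[(a)]
\item $\M_\tau u\to u$ in $L^1$ as $\tau\downarrow0$.
\item $\liminf_{\tau\downarrow0}\delta_\tau(u,\lambda)/\tau\ge p_u(\lambda)$ for
all but countably many $\lambda$. Consequently
$\liminf_{\tau\downarrow0}\Delta_\tau(u)/\tau\ge\int p_u\,d\lambda\ge\Var(u)$.
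\item If $u$ is Lipschitz, then $\limsup_{\tau\downarrow0}\Delta_\tau(u)/\tau\le\int\lip u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The family $(\M_\tau u)_{\tau\le1}$ is tame and converges weakly to $u$.
Since $\|\M_\tau u\|_2\le\|u\|_2$, the convergence is strong.

(b) Let $v,A,E$ be as in Lemma~\ref{lem:level}. Then
\[
L_\lambda(u)\ge\int_Eu-\lambda\m(E)\ge\int_Av-\lambda\m(E)=L_\lambda(v)+\lambda\m(A\setminus E),
\]
so $\m(A\setminus E)\le\delta_\tau(u,\lambda)$. For $\tau<1/2$, let $\psi_\tau$
be the function of $\sd(\cdot,E)$ which equals $1$ on $[0,\tau^2]$, equals $0$ on
$[\tau-\tau^2,\infty]$, and is affine in between. Then
$\one_E\le\psi_\tau\le\one_A$ almost everywhere, and $\lip\psi_\tau$ vanishes
outside $E^\tau\setminus E$. Hence
\[
\|\psi_\tau-\one_A\|_1\le\delta_\tau(u,\lambda),\qquad
\int\lip\psi_\tau\le\frac{\delta_\tau(u,\lambda)}{\tau-2\tau^2}.
\]
Suppose that $\m(\{u=\lambda\})=0$, which excludes only countably many $\lambda$.
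By (a), $\one_A\to\one_{\{u>\lambda\}}$ in $L^1$. If the lower limit is finite,
then $\psi_\tau\to\one_{\{u>\lambda\}}$ along a sequence realizing it, and the
claim follows from the definition of perimeter. The consequence follows from
Fatou's lemma.

(c) Let $u^\tau(y):=\max\{u(x):\sd(x,y)\le\tau\}$. A $\tau$-kernel sends the mass
in $\{u>\lambda\}$ into $\{u^\tau>\lambda\}$, so
\[
L_\lambda(\M_\tau u)\ge\int_{\{u>\lambda\}}u-\lambda\m(\{u^\tau>\lambda\}).
\]
That is, $\delta_\tau(u,\lambda)\le\m(\{u^\tau>\lambda\})-\m(\{u>\lambda\})$.
Integrating over $\lambda$ gives $\Delta_\tau(u)\le\int(u^\tau-u)$. For
$\tau\le1$ the functions $(u^\tau-u)/\tau$ are uniformly bounded and supported in
one compact set, and their upper limit is at most $\lip u$. The claim follows.
\end{proof}

From now on we assume (C).

\begin{proposition}\label{prop:slope}
For $u\in\cPb$ and $\tau>0$,
\begin{equation}\label{eq:sandwich}
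\tau\Var(\M_\tau u)-\tfrac\kappa2\tau^2\le\Delta_\tau(u)\le\tau\Var(u)+\tfrac\kappa2\tau^2 .
\end{equation}
Moreover $\Var(u)=\int p_u\,d\lambda$. If this is finite, then
$\delta_\tau(u,\cdot)/\tau\to p_u$ in $L^1(0,\infty)$ as $\tau\downarrow0$.
\end{proposition}

\begin{proof}
For $0<\sigma<\tau$, apply (C) to $u$ and $\M_\tau u$ with $\theta=\sigma/\tau$.
The resulting density lies in $\cB_\sigma(u)$, so
\begin{equation}\label{eq:star}
\frac{\Delta_\tau(u)}\tau\le\frac{\Delta_\sigma(u)}\sigma+\frac\kappa2(\tau-\sigma).
\end{equation}
For a Lipschitz density $f$, letting $\sigma\downarrow0$ and using
Lemma~\ref{lem:bounds}(c) gives $\Delta_\tau(f)\le\tau\int\lip f+\kappa\tau^2/2$.

Suppose $\Var(u)<\infty$, and take Lipschitz functions $f_j\to u$ with
$\int\lip f_j\to\Var(u)$. Truncate them to $[0,\|u\|_\infty]$, multiply by a
fixed compactly supported Lipschitz cutoff with values in $[0,1]$ which equals
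$1$ near $\supp u$, and normalize. Truncation does not increase $\lip f_j$. The
cutoff adds at most a constant times $\int_{X\setminus\supp u}|f_j|\to0$ to its
integral. We thus obtain a tame sequence of Lipschitz densities $g_j\to u$ with
$\limsup_j\int\lip g_j\le\Var(u)$. By Theorem~\ref{thm:min},
$\Delta_\tau(g_j)\to\Delta_\tau(u)$. This proves the upper bound in
\eqref{eq:sandwich}.

For the lower bound, note that $\cB_\sigma(\M_\tau u)\subset\cB_{\tau+\sigma}(u)$.
Together with \eqref{eq:star} for the radii $\tau<\tau+\sigma$, this gives
\[
\frac{\Delta_\sigma(\M_\tau u)}\sigma\le\frac{\Delta_{\tau+\sigma}(u)-\Delta_\tau(u)}\sigma
\le\frac{\Delta_\tau(u)}\tau+\frac\kappa2(\tau+\sigma).
\]
Now let $\sigma\downarrow0$ and apply Lemma~\ref{lem:bounds}(b) to $\M_\tau u$.

Finally, Lemma~\ref{lem:bounds}(b) and the upper bound show that
$\Delta_\tau(u)/\tau\to\int p_u\,d\lambda=\Var(u)$. Suppose this is finite, and
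put $r_\tau=\delta_\tau(u,\cdot)/\tau$. Then $\int(p_u-r_\tau)_+\to0$ by
Lemma~\ref{lem:bounds}(b) and dominated convergence. Hence
\[
\int|p_u-r_\tau|=2\int(p_u-r_\tau)_++\int r_\tau-\int p_u\longrightarrow0 .\qedhere
\]
\end{proof}

\paragraph{Construction of the flow}
Call a sequence $z_0,\dots,z_k$ in $\cPb$ a \emph{$\tau$-chain} if, for $1\le i\le k$,
\begin{equation}\label{eq:chain}
z_i\in\cB_\tau(z_{i-1})\qquad\text{and}\qquad
\tau\Var(z_i)\le h(z_i)-h(z_{i-1})+\tfrac\kappa2\tau^2 .
\end{equation}

\begin{lemma}\label{lem:chain}
\begin{enumerate}[(a)]
\item For $u\in\cPb$, $\sigma>0$ and an integer $l\ge1$, the sequence
$z_i=(\M_\sigma)^{il}u$ is an $l\sigma$-chain.
\item Any two $\tau$-chains with $z_0=z_0'$ satisfy
$\|z_k-z'_k\|_1^2\le8\tau\big(\Var(z_0)+\kappa k\tau\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to check $i=1$. Put $u_j=(\M_\sigma)^ju$, so that
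$u_l\in\cB_{l\sigma}(u)$. The two bounds in \eqref{eq:sandwich} give
$\Var(u_{j+1})\le\Var(u_j)+\kappa\sigma$. Using the lower bound once more,
\[
l\sigma\Var(u_l)\le\sum_{j=1}^l\sigma\big(\Var(u_j)+\kappa\sigma(l-j)\big)
\le h(u_l)-h(u)+\tfrac\kappa2\sigma^2\big(l+l(l-1)\big).
\]
The last term equals $\frac\kappa2(l\sigma)^2$, as required.

(b) Let $w_i=(z_i+z_i')/2$, so that $w_{i+1}\in\cB_\tau(w_i)$. By the upper bound
in \eqref{eq:sandwich}, convexity of $\Var$, and then \eqref{eq:chain},
\begin{align*}
h(w_k)-h(z_0)&\le\sum_{i=0}^{k-1}\big(\tau\Var(w_i)+\tfrac\kappa2\tau^2\big)\\
&\le\tau\Var(z_0)+\tfrac\kappa2k\tau^2+\frac\tau2\sum_{i=1}^k\big(\Var(z_i)+\Var(z_i')\big)\\
&\le\tau\Var(z_0)+\kappa k\tau^2+\frac{h(z_k)+h(z_k')}2-h(z_0).
\end{align*}
The claim now follows from \eqref{eq:JS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
First let $t$ be a dyadic rational, and consider $(\M_{2^{-j}})^{2^jt}u$ for large
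$j$. If $\Var(u)<\infty$, Lemma~\ref{lem:chain} shows that this sequence is Cauchy
in $L^1$. The same then holds for every $u\in\cPb$, because the maps are
contractions, and $u$ is the limit of a tame sequence of Lipschitz densities.
Call the limit $S_tu$.

For dyadic times, the maps $S_t$ are contractions and $S_{s+t}=S_sS_t$, since
both properties hold for the approximations. Lemma~\ref{lem:chain}(a) and lower
semicontinuity give
\begin{equation}\label{eq:flowchain}
S_tu\in\cB_t(u),\qquad S_tu\prec u,\qquad
t\Var(S_tu)\le h(S_tu)-h(u)+\tfrac\kappa2t^2 .
\end{equation}
Since $(u+S_tu)/2\in\cB_t(u)$ and $h(S_tu)\ge h(u)$, inequality \eqref{eq:JS} yields
\[
\|S_{s+t}u-S_su\|_1^2\le\|S_tu-u\|_1^2\le8\Delta_t(u).
\]
The right side tends to $0$ with $t$, by Lemma~\ref{lem:bounds}(a). So
$t\mapsto S_tu$ extends continuously to all $t\ge0$. The extension is still a
semigroup of contractions, and it satisfies \eqref{eq:flowchain}.

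By \eqref{eq:flowchain} and the semigroup property, $(S_{i\tau}u)_i$ is a
$\tau$-chain for every $\tau>0$. Comparing it with $((\M_\tau)^iu)_i$ for
$\tau=t/k$ by Lemma~\ref{lem:chain} proves \eqref{eq:rate}. Thus
$(\M_{t/k})^ku\to S_tu$ when $\Var(u)<\infty$, and hence for all $u\in\cPb$ by
the same approximation as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
A tame curve which is Lipschitz in $W_\infty$ is weakly continuous in $L^2$, and
hence Borel as a map into $L^1$. The map $(z,\lambda)\mapsto\one_{\{z>\lambda\}}$
is a pointwise limit of continuous maps into $L^1$. So all the integrands below
are measurable.

\emph{Step 1: inequality \eqref{eq:speed}.} First let $\varphi$ be bounded, and
let $0<a<\tau<T$. Cutting $[a,T]$ at the points $a+i\tau$ gives
\[
H(z_T)-H(z_a)\le\sum_{i\ge0:\ a+i\tau<T}\Delta_\tau^H(z_{a+i\tau}).
\]
Averaging over $a\in(0,\tau)$, we obtain
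\[
H(z_T)-\frac1\tau\int_0^\tau H(z_a)\,da\le\int_0^T\frac{\Delta^H_\tau(z_t)}\tau\,dt .
\]
By Proposition~\ref{prop:slope}, the last integrand is at most
$\|\varphi\|_\infty(\Var(z_t)+\kappa\tau/2)$, and it tends to $\Gamma_H(z_t)$ for
almost every $t$ as $\tau\downarrow0$. Also
$\limsup_{a\downarrow0}H(z_a)\le H(z_0)$ by upper semicontinuity. Dominated
convergence gives \eqref{eq:speed} for bounded weights.

Now define the \emph{defect} of the curve at level $\lambda$ by
\[
e(\lambda):=\int_0^Tp_{z_t}(\lambda)\,dt-\frac{L_\lambda(z_0)-L_\lambda(z_T)}\lambda .
\]
The first term is integrable because the curve is regular. The second is bounded
and vanishes for large $\lambda$. By \eqref{eq:layer}, for every weight $\varphi$,
\begin{equation}\label{eq:defect}
\int_0^T\Gamma_H(z_t)\,dt-\big(H(z_T)-H(z_0)\big)=\int_0^\infty e(\lambda)\varphi(\lambda)\,d\lambda .
\end{equation}
We have shown that this is non-negative for all bounded weights. Hence $e\ge0$
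almost everywhere, and \eqref{eq:speed} holds for all weights.

\emph{Step 2: part (b).} The curve $u_t=S_tu$ is tame and has speed at most one,
and $h(u_t)$ is non-decreasing. By \eqref{eq:flowchain},
$\tau\Var(u_t)\le h(u_t)-h(u_{t-\tau})+\kappa\tau^2/2$ for $t\ge\tau$.
Integrating over $[\tau,T]$ and dividing by $\tau$ gives
\[
\int_\tau^T\Var(u_t)\,dt\le\frac1\tau\int_{T-\tau}^Th(u_t)\,dt-\frac1\tau\int_0^\tau h(u_t)\,dt+\frac{\kappa\tau T}2
\le h(u_T)-h(u)+\frac{\kappa\tau T}2 .
\]
Letting $\tau\downarrow0$ shows that the curve is regular, and that its defect
satisfies $\int e\,d\lambda\le0$. Since $e\ge0$, the defect vanishes almost
everywhere. By \eqref{eq:defect}, this proves \eqref{eq:integral} for every entropy.

\emph{Step 3: inequality \eqref{eq:stab} and part (c).} The curve
$w_t=(z_t+S_tz_0)/2$ is regular. By Step 1, convexity of $\Var$, and Step 2,
\[
h(w_T)-h(z_0)\le\frac12\int_0^T\Var(z_t)\,dt+\frac{h(S_Tz_0)-h(z_0)}2 .
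\]
Combining this with \eqref{eq:JS} gives \eqref{eq:stab}.

Under the hypotheses of (c), \eqref{eq:defect} forces $e=0$ almost everywhere. So
the Shannon entropy attains equality in \eqref{eq:speed} on $[0,T]$. As
\eqref{eq:speed} holds on both $[0,t]$ and $[t,T]$, equality also holds on
$[0,t]$. Then \eqref{eq:stab} on $[0,t]$ gives $z_t=S_tz_0$.

\emph{Step 4: part (d).} Proposition~\ref{prop:slope} gives
$\Delta_t^H(u)/t\to\Gamma_H(u)$. Since $\M_tu\prec S_tu\prec u$, formula
\eqref{eq:layer} shows that
\[
0\le H(\M_tu)-H(S_tu)\le c\,\big(h(\M_tu)-h(S_tu)\big),
\]
where $c$ bounds $\varphi$ on $(0,\|u\|_\infty]$. By \eqref{eq:sandwich} and
\eqref{eq:flowchain}, the right side is at most
$ct\big(\Var(u)-\Var(S_tu)+\kappa t\big)$. It is therefore $o(t)$, by lower
semicontinuity of $\Var$.
\end{proof}

\section{Entropic inequalities via majorization flow in Euclidean space}\label{sec:euclid}

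In this section $X=\R^n$ with Lebesgue measure, and $\omega$ is the volume of the
unit ball.

\subsection{Comparison in majorization order}

The flow of \cite{HD19} preserves majorization. Here the same is true when the
majorizing density is symmetric, in the spirit of Talenti's comparison theorem
\cite{Tal76}. This gives a sharp lower bound on the growth of every entropy.

\begin{theorem}\label{thm:compare}
Let $u,w\in\cPb$, with $w$ radially non-increasing and $u\prec w$. Then
$S_tu\prec S_tw=\M_tw$ for all $t>0$, and
\[
L_\lambda(S_tw)=f_t(\lambda):=\sup_{r\ge0}\Big(\int_{B(0,r)}w-\lambda\omega(r+t)^n\Big)_+ .
\]
\end{theorem}

\begin{proof}
The level sets of $w$ are balls, so $f_0(\lambda)=L_\lambda(w)$. We claim that if
$z\in\cPb$ satisfies $L_\lambda(z)\le f_t(\lambda)$ for all $\lambda$, then
$L_\lambda(\M_\tau z)\le f_{t+\tau}(\lambda)$ for all $\lambda$.

Take $E$ from Lemma~\ref{lem:level}, so that
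$L_\lambda(\M_\tau z)\le\int_Ez-\lambda\m(E^\tau)$. We may assume $a:=\m(E)>0$.
The Brunn--Minkowski inequality gives
$\m(E^\tau)\ge\beta(a):=(a^{1/n}+\omega^{1/n}\tau)^n$, and $\beta$ is concave.
With $\eta:=\lambda\beta'(a)$ we have $\int_Ez\le L_\eta(z)+\eta a$, and so
\[
L_\lambda(\M_\tau z)\le f_t(\eta)+\eta a-\lambda\beta(a).
\]
By concavity, $\eta(a-b)-\lambda\beta(a)\le-\lambda\beta(b)$ for every $b\ge0$.
We apply this with $b=\omega(r+t)^n$, for which $\beta(b)=\omega(r+t+\tau)^n$,
and with $b=0$ for the positive part. This proves the claim.

Iterating and passing to the limit shows that $L_\lambda(S_tu)$ and
$L_\lambda(S_tw)$ are at most $f_t(\lambda)$. On the other hand, every
$v\in\cB_t(w)$ satisfies $\int_{B(0,r+t)}v\ge\int_{B(0,r)}w$, so
$L_\lambda(v)\ge f_t(\lambda)$. Hence $S_tw$ attains this bound, and is the
majorization minimizer of $\cB_t(w)$.
\end{proof}

\subsection{Concavity of R\'enyi entropy powers}

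\paragraph{Previously known results}
Costa \cite{Cos85} proved that the Shannon entropy power is concave along the
heat flow. Savar\'e and Toscani \cite{ST14} extended this to R\'enyi entropies,
using a different nonlinear diffusion for each order. Costa and Cover \cite{CC84}
conjectured the geometric analogue, that $\m(E^t)^{1/n}$ is concave in $t$. This
fails for general compact sets in dimension $n\ge2$ \cite{FM14}.

\paragraph{New inequalities}
Let $N_\alpha(u):=\exp(h_\alpha(u)/n)$, which equals $\m(E)^{1/n}$ when $u$ is
uniform on $E$. The majorization flow gives an entropic form of the Costa--Cover
statement, with one flow serving all the orders below.

\begin{theorem}\label{thm:costa}
Let $u\in\cPb$ be supported in $\{|x|\le R\}$, and let $0<\alpha<\infty$ with
$\alpha\ge1-1/n$. Then $t\mapsto N_\alpha(S_tu)$ is concave, and
\begin{equation}\label{eq:EPI}
N_\alpha(u)+\omega^{1/n}t\le N_\alpha(S_tu)\le\omega^{1/n}(R+t).
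\end{equation}
In particular, the relative entropy of $S_tu$ with respect to the uniform
distribution on $B(0,R+t)$ is at most $n\ln(1+R/t)$.
\end{theorem}

\begin{proof}
We use displacement concavity \cite{McC97} in the following form; see
\cite[Theorem 6.2.7 and the proof of Proposition 9.3.9]{AGS08}. Let $v\in\cPb$
and $1<p<\infty$, and let $T$ be the $W_p$-optimal map from $u$ to $v$. Its
approximate differential $\nabla T$ is $u$-almost everywhere diagonalizable with
non-negative eigenvalues. The map $T_\theta=(1-\theta)\mathrm{id}+\theta T$
pushes $u$ to a density $w_\theta$ with $w_\theta(T_\theta)\det\nabla T_\theta=u$,
$u$-almost everywhere.

It follows that $\rho_\theta:=w_\theta(T_\theta)^{-1/n}$ is concave in $\theta$,
and in particular $\|w_\theta\|_\infty\le\max(\|u\|_\infty,\|v\|_\infty)$. With
$\gamma=n(1-\alpha)\le1$, we have
$N_\alpha(w_\theta)=(\int\rho_\theta^\gamma\,u)^{1/\gamma}$, read as a geometric
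mean if $\gamma=0$. Power means of exponent at most one are increasing and
concave, so
\[
N_\alpha(w_\theta)\ge(1-\theta)N_\alpha(u)+\theta N_\alpha(v).
\]
As $p\to\infty$, the densities $w_\theta$ form a tame family with
$W_p(u,w_\theta)\le\theta W_\infty(u,v)$. Any weak limit point therefore lies in
$\cB_{\theta W_\infty(u,v)}(u)$, and satisfies the same inequality by upper
semicontinuity. Taking $v=\M_\tau u$, we find that
\begin{equation}\label{eq:Nstar}
\tau\mapsto\frac{N_\alpha(\M_\tau u)-N_\alpha(u)}\tau\quad\text{is non-increasing, for every }u\in\cPb .
\end{equation}

Since $(\M_\sigma)^2u\in\cB_{2\sigma}(u)$, \eqref{eq:Nstar} gives
$2N_\alpha(\M_\sigma u)\ge N_\alpha(u)+N_\alpha((\M_\sigma)^2u)$. Applying this to
each iterate shows that $k\mapsto N_\alpha((\M_\sigma)^ku)$ is concave. By
Theorem~\ref{thm:flow}, so is $t\mapsto N_\alpha(S_tu)$.

For $\tau>R$, the uniform density on $B(0,\tau-R)$ lies in $\cB_\tau(u)$. Letting
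$\tau\to\infty$ shows that the quotient in \eqref{eq:Nstar} is always at least
$\omega^{1/n}$. So each step of size $\sigma$ raises $N_\alpha$ by at least
$\omega^{1/n}\sigma$, which gives the lower bound in \eqref{eq:EPI}. The upper
bound holds because $S_tu$ is supported in $\{|x|\le R+t\}$. Finally, the
relative entropy in question equals
$n\ln\big(\omega^{1/n}(R+t)/N_1(S_tu)\big)$, and $N_1(S_tu)\ge\omega^{1/n}t$.
\end{proof}

\begin{remark}
Let $\alpha\ge1$ and $\Var(u)<\infty$. Combining \eqref{eq:Nstar} with
\eqref{eq:escort} gives the continuity bound
\[
h_\alpha(v)-h_\alpha(u)\le n\ln\Big(1+\frac\tau n\,\frac{\Var(u^\alpha)}{\int u^\alpha}\Big),
\qquad v\in\cB_\tau(u).
\]
Equality holds when $u$ and $v$ are uniform on concentric balls of radii $r$ and
$r+\tau$.
\end{remark}

\appendix

\section{Spaces satisfying the curvature condition}\label{app:curv}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
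Let $X$ be a compact non-branching $\CD(K,N)$ space. Rescaling $\m$ only adds a
constant to $h$, so we may assume $\m(X)=1$. By \cite[Theorem 1.1]{ACCMS20}, $X$
satisfies $\CD_p(K,N)$ for every $p>1$; the smooth case is due to Kell
\cite{Kel17}. Letting the dimension parameter tend to infinity in that condition,
as in \cite[Proposition 1.6]{Stu06}, gives the following. Any $u,v\in\cPb$ are
joined by a $W_p$-geodesic of densities $w^p_\theta$ such that
\[
h(w^p_\theta)\ge(1-\theta)h(u)+\theta h(v)+\tfrac K2\theta(1-\theta)\int\sd^2\,d\pi ,
\]
where $\pi$ is a $W_p$-optimal coupling. For $p\ge2$, the last integral is at
most $W^2=W_\infty(u,v)^2$. So $w^p_\theta$ satisfies the inequality in (C) with
$\kappa=\max(-K,0)$.

This entropy bound makes $(w_\theta^p)_{p\ge2}$ uniformly integrable. Along some
sequence $p\to\infty$, it thus converges weakly in $L^1$ to a density $w$. Since
$h$ is weakly upper semicontinuous, $w$ satisfies the same inequality. For
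$r\le p$ we have $W_r(u,w^p_\theta)\le W_p(u,w^p_\theta)\le\theta W$. Letting
$p\to\infty$ and then $r\to\infty$ gives $w\in\cB_{\theta W}(u)$.

Closed Euclidean balls are non-branching $\CD(0,n+1)$ spaces, which settles the
case of $\R^n$. A closed weighted Riemannian manifold of dimension $n$ is a
non-branching $\CD(K,n+1)$ space for some $K$ \cite{Stu06}. Finally, let $X$ be a
complete weighted manifold and $Y\subset B(o,R)$. Doubling a compact smooth
domain which contains $B(o,9R)$ gives a closed weighted manifold whose metric
tensor and weight agree with those of $X$ on $B(o,9R)$. Distances between points
of $B(o,3R)$ are unchanged, and all the densities in (C) are supported in that
ball. So (C) holds for $Y$.
\end{proof}

\section{Three counterexamples}\label{app:examples}

\paragraph{Finite exponents}
Let $1\le p<\infty$. The densities within $W_p$-distance $\eps$ of $\delta_0$ in
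$\R^n$ are those with $\int|x|^pv\le\eps^p$. A majorization minimizer would have
least $L^\infty$ norm among them, and by the bathtub principle it would be the
uniform density $u$ on a centred ball. But the constraint also admits densities
$v$ with $\m(\{v>0\})>\m(\{u>0\})$. As
$(1-L_\lambda(v))/\lambda\to\m(\{v>0\})$ for $\lambda\downarrow0$, such a $v$ has
$L_\lambda(v)<L_\lambda(u)$ for small $\lambda$. So there is no minimizer.

\paragraph{The minimizers do not form a semigroup}
In $\R^2$, let $x_\pm=(1,\pm3)$ and
$\mu=\frac{1-b}2(\delta_{x_+}+\delta_{x_-})+b\delta_0$. Let $F_\tau$ be the union
of the closed discs of radius $\tau$ about $x_\pm$, and let
$C_\tau=B(0,\tau)\setminus F_\tau$. For $b>0$ small and $3\le\tau\le6$,
\[
\M_\tau\mu=\frac{1-b}{\m(F_\tau)}\one_{F_\tau}+\frac b{\m(C_\tau)}\one_{C_\tau}.
\]
Indeed, this density lies in $\cB_\tau(\mu)$, its non-empty level sets are
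$F_\tau$ and $F_\tau\cup C_\tau$, and every competitor gives these sets at least
as much mass.

The open set $C_4$ contains $(3.8,0)$, whereas $C_5\subset\{x_1<0\}$. To see the
latter, take $x\in B(0,5)$ with $x_1,x_2\ge0$. If $x_1+3x_2\ge5$, then
$|x-x_+|\le|x|<5$. Otherwise $x$ lies in the triangle with vertices $(0,0)$,
$(5,0)$ and $(0,5/3)$, all of which are within distance $5$ of $x_+$. The case
$x_2\le0$ is symmetric.

A coupling of $\M_4\mu$ and $\M_5\mu$ with displacement at most $1$ would send
$F_4$ into $F_5$, and use up all the mass there. It would then have to send $C_4$
into $C_5$, which is impossible. Hence $W_\infty(\M_4\mu,\M_5\mu)>1$, and
$\M_1\M_4\mu\ne\M_5\mu$.

The same holds for bounded densities $u_\eps\in\cB_\eps(\mu)$ with $\eps$ small.
For $\tau\in\{4,5\}$ we have $\|\M_\tau u_\eps\|_2\le\|\M_{\tau-\eps}\mu\|_2$. So
every weak limit point of $\M_\tau u_\eps$ is an element of $\cB_\tau(\mu)$ of
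least norm, and equals $\M_\tau\mu$. It remains to use lower semicontinuity of
$W_\infty$.

\paragraph{Some regularity of the space is needed}
On $\R$, let $\m$ have Lebesgue density $1/2$ on $(-\infty,0)$ and $1$ on
$(0,\infty)$. Let $u=\one_{[-1,0]}+\frac12\one_{(0,1]}$. Placing the middle jump
just to the left of $0$ shows that $\Var(u)\le\frac12+\frac14+\frac12=\frac54$.
Now stretch $[-1,0]$ affinely onto $[-1-\tau,\tau]$, and translate $(0,1]$ by
$\tau$. This moves no point further than $\tau$, and it raises $h$ by
\[
\frac12\ln(1+2\tau)+\frac{\tau\ln2}{2(1+2\tau)}=\Big(1+\frac{\ln2}2\Big)\tau+O(\tau^2).
\]
Since $1+\frac{\ln2}2>\frac54$, the formula $\Delta_\tau(u)/\tau\to\Var(u)$ of
Theorem~\ref{thm:grad}(d) fails on this space. We do not know whether the limit
in Theorem~\ref{thm:flow} exists without a curvature condition.

\end{document}
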